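\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cut}{\mathrm{c}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\hW}{\widehat W}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{\bf A sharp lower bound on the curing budget\\ for epidemics on graphs with large CutWidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic curing of an SIS epidemic on a graph with $m$ edges and degrees at most $\Delta$, where $\Delta$ is a sufficiently large constant. Suppose that the CutWidth $W$ is at least a fixed fraction of $m$ and that all nodes start infected. We prove that with a budget of at most $(2-\eps)W\ln\ln\Delta/\ln\Delta$, every policy has an expected extinction time that is exponential in $m$. The constant $2$ is optimal. There are graphs of nearly the largest possible CutWidth, $m/2$, on which a policy that treats the hubs last needs only the budget $(2+\eps)W\ln\ln\Delta/\ln\Delta$ to finish in constant expected time. For a general initial set whose resilience $\gamma$ is at least a fixed fraction of $m$, we show that a budget of order $\gamma/\sqrt\Delta$ is necessary to avoid an exponential median extinction time, and that on some graphs it is sufficient.
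\end{abstract}

\section{Introduction}

An SIS epidemic spreads at unit rate along the edges of a known graph with $n$ nodes, $m$ edges and degrees at most $\Delta$. A planner observes the epidemic and divides a total curing rate $r$ among the nodes, aiming to make the extinction time $\tau$ small.

Drakopoulos, Ozdaglar and Tsitsiklis related this problem to the CutWidth $W$ of the graph. In \cite{DOT14} they give a policy with $\E[\tau]=O(n/r)$ when $r\ge 4W$ and $r\geq16\Delta\log_2 n$. In \cite{DOT15} they use a drift argument to derive an exponential lower bound for graphs whose CutWidth is close to the largest possible, which they take to be $n\Delta/2$. That bound is expressed through the resilience $\gamma$ of the initially infected set, a quantity that equals $W$ when all nodes are infected. In \cite{DOT17} they prove an exponential lower bound whenever $\gamma\ge c_\gamma n$ and $r\le c_r n$, for a constant $c_r$ that depends on $c_\gamma$ and $\Delta$. This is the strongest general result that we know of. Its proof needs $r=O(\gamma^2/(n\Delta))$, which can be as small as $\gamma/\Delta$ even when $\gamma$ is proportional to $m$.

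Here we determine how far the results of \cite{DOT15} can be pushed. Their hypotheses force $W>9n\Delta/19$, which no large graph satisfies, because the CutWidth never exceeds $m/2\le n\Delta/4$ by more than a lower order term (Corollary~\ref{cor:half}). We therefore call the CutWidth large when $W\ge\eps m$. For a fixed $\eps$, a fixed and sufficiently large $\Delta$, and $m\to\infty$, we prove the following.
\begin{enumerate}[a)]
\item If $W\ge\eps m$, all nodes start infected, and
\[
r\le(2-\eps)\,W\,\frac{\ln\ln\Delta}{\ln\Delta},
\]
then $\E[\tau]$ is exponential in $m$ under every policy (Theorem~\ref{thm:lower}).
\item With $2+\eps$ in place of $2-\eps$, there are graphs with $W\ge(\frac12-\eps)m$ on which $\E[\tau]\le1$ is achievable (Theorem~\ref{thm:tight}). Thus, even at nearly maximal CutWidth, an arbitrarily small fraction of $W$ can be enough.
\item If the initial set has resilience $\gamma\ge\eps m$, then the median of $\tau$ is exponential in $m$ for budgets up to a small multiple of $\gamma/\sqrt\Delta$ (Theorem~\ref{thm:res}). For $\eps\le1/6$, this order cannot be improved (Theorem~\ref{thm:restight}).
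\end{enumerate}
The policy in b) uses only the node degrees and the observed infections. It also yields the order of the critical budget, $n\ln\ln\Delta$, for graphs that have a power-law degree tail of exponent two and CutWidth of order $n\ln\Delta$ (Corollary~\ref{cor:power}).

Borgs et al.\ \cite{Borgs} analyze static curing rates proportional to the degrees and prove exponential lower bounds on expanders. Scaman et al.\ \cite{SKV} show that a fixed priority order succeeds with budget $(1+o(1))W$ when $W\gg\Delta\ln n$, and Yi et al.\ \cite{Yi} give polynomial-time approximations of the policy of \cite{DOT14}. These dynamic policies go back to a node when it is reinfected, whereas ours deliberately postpones doing so. The usual advice for heterogeneous networks is to favor the hubs \cite{DB}. Closest to our order of treatment is a finding of Hindes and Schwartz \cite{HS}, obtained in a mean-field approximation: a strong epidemic most likely dies out by receding first at low-degree nodes, then quickly at the hubs, and finally at the remaining low-degree nodes. The idea of outrunning recontamination by separating time scales appears, for a deterministic search game on subdivided graphs, in the work of Bernshteyn and Lee \cite{BL}. Our lower bounds extend the drift argument of \cite{DOT15} and use three standard tools: recursive bisection \cite{LR}, expander decomposition \cite{KVV}, and well-linked sets \cite{CKS}.

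Section~\ref{sec:model} describes the model and the main ideas. Section~\ref{sec:graph} contains the combinatorial part of the argument. The lower bounds are proved in Section~\ref{sec:lower}, and the policies and examples that match them are given in Section~\ref{sec:upper}.

\section{The Model}\label{sec:model}

Let $G=(V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges, and let $d_v$ be the degree of $v$. Throughout, $\Delta$ and $\kappa$ are any numbers such that
\[
\Delta\ge\max_v d_v,\qquad \kappa\ge \frac{n\Delta}{2m}.
\]
Thus $\kappa$ bounds the ratio of $\Delta$ to the average degree. The choice $\kappa=\Delta$ is always allowed, and it is the one made in the Introduction.

As in \cite{DOT15}, a subset of $V$ is called a \emph{bag}. The \emph{volume} of a bag is $\vol(A)=\sum_{v\in A}d_v$, with degrees always taken in $G$. For disjoint bags, $e(A,B)$ is the number of edges between them, and $\cut(A)=e(A,V\setminus A)$ is the \emph{cut} of $A$.

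The bag $I_t$ of infected nodes evolves in continuous time from a given bag $I_0$.
\begin{enumerate}[a)]
\item A healthy node $v$ becomes infected at rate $e(I_t,\{v\})$.
\item An infected node $v$ is cured at rate $\rho_v(t)\ge0$.
\end{enumerate}
A \emph{policy} chooses the rates $\rho_v(t)$ from the history of the process, subject to $\sum_v\rho_v(t)\le r$. To \emph{treat} a bag means to put the whole budget on one of its infected nodes. The extinction time is $\tau=\inf\{t:I_t=\emptyset\}$.

The \emph{drift} of a function $\Phi$ on bags is the sum, over the possible transitions, of the transition rate times the resulting change in $\Phi$. By Dynkin's formula, if the drift is at most $b$ at all times before a stopping time $T$ of finite mean, then
\begin{equation}\label{eq:dynkin}
\E[\Phi(I_T)]\le\Phi(I_0)+b\,\E[T].
\end{equation}
If $\Phi\ge0$ and $b<0$, truncating $T$ shows that $\E[T]\le\Phi(I_0)/|b|$, with no finiteness assumption. Both facts also hold conditionally on the history up to an earlier stopping time.

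\subsection{A perspective on the main result}

We first explain informally where the factor $\ln\ln\Delta/\ln\Delta$ comes from. The planner pays for each node, while the strength of the epidemic is measured in edges. Suppose that the nodes form $L$ classes whose degrees grow by a factor $R$ from one class to the next, and that each class holds the lower-degree endpoint of $m/L$ edges. Cure the classes in increasing order of degree, abandoning each one once it is healthy. A budget slightly above $m/L$ suffices for each class. The cut may become far larger than the budget, but the later classes have so few nodes that only about a fraction $1/R$ of the abandoned volume is reinfected before the end. If $R$ is somewhat larger than $L$, this residue is small compared with the budget and is easily removed. The largest degree is roughly $L^L$, so $L\approx\ln\Delta/\ln\ln\Delta$.

The lower bound in \cite{DOT15} follows a single counter, $|I_t|$, and finds an interval in which it drifts upward. Counting the infected nodes in a well-chosen subgraph leads to a bound of order $W/\ln\Delta$. To obtain the sharp bound we use many counters, attached to different ranges of degrees. Each of them drifts upward in an interval of its own, provided that none has yet fallen below its interval. The first counter to fall must then do so against its drift.

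\section{Graph theoretic preliminaries}\label{sec:graph}

After recalling the CutWidth and the resilience, we introduce a relaxation of the CutWidth that is suited to induction. We then prove two facts about expanders and use the first to construct the counters.

\subsection{CutWidth and resilience}

\begin{definition}[\cite{DOT15}]
A \textbf{crusade} from $A$ is a sequence of bags $A=\omega_0,\omega_1,\dots,\omega_p=\emptyset$ with $|\omega_i\setminus\omega_{i+1}|\le1$ for all $i$. Its width is $\max_{i\ge1}\cut(\omega_i)$. The \textbf{resilience} $\gamma(A)$ is the least width of a crusade from $A$. The \textbf{CutWidth} $W$ is the least width of a crusade from $V$ that never adds a node.
\end{definition}

A crusade may jump to $V$ in its first step, so $\gamma(A)\le W\le m$.

\subsection{Fractional crusades}

Fix $\theta\in[\Delta/m,1]$, and call a bag an \emph{atom} if its volume is at most $\theta m$. In particular, single nodes are atoms.

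\begin{definition}
A \textbf{fractional crusade} on a bag $U$ is a partition of $U$ into atoms, together with a continuous nonincreasing function $x_P:[0,1]\to[0,1]$ for each atom $P$, such that $x_P(0)=1$ and $x_P(1)=0$. Its width is
\[
\max_t\sum_{\{P,Q\}}e(P,Q)\big(x_P(t)+x_Q(t)-2x_P(t)x_Q(t)\big),
\]
where the sum is over pairs of distinct atoms of the partition. We write $\hW(U)$ for the infimum of these widths.
\end{definition}

Only edges inside $U$ count, and $\hW(U)=0$ if $U$ is itself an atom. The factor $1/2$ in the next lemma is the source of the constant $2$ in the main result.

\begin{lemma}\label{lem:frac}
Let $A\subseteq U$.
\begin{enumerate}[(i)]
\item $\hW(U)\le\max\{\hW(A),\hW(U\setminus A)\}+e(A,U\setminus A)$.
\item If $A$ is an atom, then $\hW(U)\le\hW(U\setminus A)+\frac12e(A,U\setminus A)$.
\item $\hW(U)\le\hW(U\setminus A)+\vol(A)$.
\item $W\le\hW(V)+4\theta^{1/3}m$.
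\end{enumerate}
\end{lemma}

\begin{proof}
(i) Run a fractional crusade on $A$ with the other atoms held at $1$, and then one on $U\setminus A$ with the atoms of $A$ held at $0$.

(ii) Take a fractional crusade on $U\setminus A$, and let $x_A$ be the average of its functions $x_Q$ with weights $e(A,Q)$. If all weights vanish, let $x_A(t)=1-t$. The new terms sum to $2x_A(1-x_A)\,e(A,U\setminus A)\le\frac12e(A,U\setminus A)$.

(iii) Apply (ii) to the nodes of $A$, one at a time.

(iv) Take a fractional crusade on $V$ of width $w$. Let $\xi_P$ be independent uniform variables on $(0,1)$, and let $A_t$ be the union of the atoms with $\xi_P<x_P(t)$. These bags decrease from $V$ to $\emptyset$, and $\E[\cut(A_t)]\le w$. Let $p=\lceil\theta^{-1/3}\rceil\le2\theta^{-1/3}$. By continuity, there are times $0=t_0<\dots<t_p=1$ such that $\E[\vol(A_t)]$ drops by $2m/p$ from each to the next. Put
\[
Z_i=\cut(A_{t_i})+\vol(A_{t_{i-1}}\setminus A_{t_i}).
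\]
Removing nodes one at a time so as to pass through the bags $A_{t_i}$ shows that $W\le\max_iZ_i$. Changing one variable $\xi_P$ changes $Z_i$ by at most $2\vol(P)$. The bounded differences form of the Efron--Stein inequality \cite[Corollary 3.2]{BLM} therefore gives $\mathrm{Var}(Z_i)\le\frac14\sum_P(2\vol(P))^2\le2\theta m^2$. Hence
\[
W\le\max_i\E[Z_i]+\Big(\sum_i\mathrm{Var}(Z_i)\Big)^{1/2}\le w+\frac{2m}p+m\sqrt{2\theta p}\le w+4\theta^{1/3}m.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:half}
Every graph satisfies $W\le m/2+4\Delta^{1/3}m^{2/3}\le(\frac14+3n^{-1/3})\,n\Delta$.
\end{corollary}

\begin{proof}
The first inequality is trivial if $\Delta>m$. Otherwise take $\theta=\Delta/m$. Part (ii), applied to single nodes, gives $\hW(V)\le m/2$, and part (iv) completes the bound. The second inequality follows from $m\le n\Delta/2$.
\end{proof}

\subsection{Properties of expanders}

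\begin{definition}
A bag $U$ is an \textbf{$h$-expander} if $e(A,U\setminus A)\ge h\min\{\vol(A),\vol(U\setminus A)\}$ for all $A\subseteq U$.
\end{definition}

\begin{definition}
Let $F$ be a set of edges between disjoint bags $B$ and $K$. For a subset $A$ of $B$ or of $K$, let $F(A)$ be the number of edges of $F$ with an endpoint in $A$. The set $F$ is \textbf{well linked} in $K$ if
\[
e(A,K\setminus A)\ge\min\{F(A),F(K\setminus A)\}\qquad\text{for all }A\subseteq K.
\]
\end{definition}

The first lemma says that a small bag can be detached from an expander at a cost equal to the size of a well-linked set.

\begin{lemma}\label{lem:link}
Let $U$ be an $h$-expander with $0<h\le1$. Let $B\subseteq U$ satisfy $\vol(B)\le h\vol(U)/16$, and put $K=U\setminus B$. Then there are a set $F$ of edges between $B$ and $K$ that is well linked in $K$, and a bag $P$ with $B\subseteq P\subseteq U$, such that
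\[
\vol(P)\le3\vol(B)/h\qquad\text{and}\qquad e(P,U\setminus P)=|F|.
\]
\end{lemma}

\begin{proof}
Call $A\subseteq K$ \emph{small} if $\vol(A)\le\vol(K)/2$. Let $F$ be a maximal set of edges between $B$ and $K$ such that
\[
g(A):=e(A,K\setminus A)-F(A)\ge0\qquad\text{for all small }A.
\]
Every partition of $K$ into two bags has a small side, so $F$ is well linked. Call $A$ \emph{tight} if it is small and $g(A)=0$. A tight bag satisfies $h\vol(A)\le e(A,U\setminus A)=F(A)+e(A,B)\le2\vol(B)$, and so
\begin{equation}\label{eq:tight}
\vol(A)\le2\vol(B)/h\le\vol(U)/8\le\vol(K)/4.
\end{equation}
If $A$ and $A'$ are tight, then $A\cup A'$ and $A\cap A'$ are small by \eqref{eq:tight}. Since $g$ is submodular, $g(A\cup A')+g(A\cap A')\le0$, and so $A\cup A'$ is tight. It follows that the union $A^*$ of all tight bags is tight.

By maximality, every edge between $B$ and $K$ that is not in $F$ has an endpoint in a tight bag, hence in $A^*$. For $P=B\cup A^*$ we obtain
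\[
e(P,U\setminus P)=e(B,K\setminus A^*)+e(A^*,K\setminus A^*)=F(K\setminus A^*)+F(A^*)=|F|.
\]
The bound on $\vol(P)$ follows from \eqref{eq:tight}.
\end{proof}

The second lemma, which is needed only for general initial sets, says that a bag of large resilience covers a substantial part of some expander.

\begin{lemma}\label{lem:seed}
Let $0<\eps<1/2$ and $h=\eps^2/60$. If $\gamma(I_0)\ge\eps m$, then there is an $h$-expander $U$ whose nodes all have degree at least $hm/n$, and such that $\vol(U)\ge4hm$ and $\vol(I_0\cap U)\ge2hm$.
\end{lemma}

\begin{proof}
Every bag $S$ has an ordered partition into $h$-expanders such that at most $h\vol(S)$ edges join any initial segment of parts to the rest of $S$. This is clear if $S$ is an $h$-expander. Otherwise, split $S$ along a violating cut and concatenate the partitions of the two sides, which exist by induction. The resulting bound is $h$ times the larger volume plus $h$ times the smaller one.

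Let $V_0$ consist of the nodes of degree less than $hm/n$, so that $\vol(V_0)\le hm$, and partition $V\setminus V_0$ in this way. Each part has at most $4hm$ edges to other parts. Call a part \emph{large} if its volume exceeds $\eps m/2$, which is at least $4hm$. There are at most $4/\eps$ large parts. Suppose that each large part $U$ has $\vol(I_0\cap U)<2hm$.

Consider the crusade from $I_0$ that first adds all parts that are not large. It then removes its nodes one at a time, starting with those in $V_0$ and continuing part by part. During the removal of $V_0$, regard the first part as the current one. An edge in the cut of a bag $\omega_i$, $i\ge1$, does at least one of the following: it touches $V_0$; it touches a node of $I_0$ in a large part; it joins a large part to another part; it joins a part before the current one to a part after it; or it touches the current part, and that part is not large. The width is therefore at most
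\[
hm+\frac4\eps\,2hm+\frac4\eps\,4hm+2hm+\frac{\eps m}2<\eps m,
\]
a contradiction.
\end{proof}

\subsection{Barriers}\label{sec:barrier}

In this subsection we fix $\eps\in(0,1/2)$ and put
\[
\delta=\eps^2/100,\qquad k=\ln\kappa,\qquad \ell=k^{1-\delta}.
\]
We assume that
\begin{equation}\label{eq:standing}
W\ge\eps m,\qquad m\ge\Delta k^2,\qquad r=(2-\eps)W\,\frac{\ln k}{k},
\end{equation}
and that $k$ exceeds a sufficiently large constant that depends only on $\eps$. In particular,
\begin{equation}\label{eq:sizes}
\eps m\,\frac{\ln k}k\le r\le2m\,\frac{\ln k}k,\qquad \Delta\le\frac m{k^2}\le\frac{\delta r}{16}.
\end{equation}

\begin{definition}
A \textbf{barrier} consists of bags $S_1,\dots,S_q$, where $1\le q\le k$, and of integers $1\le a_i<b_i\le|S_i|$ with $b_i-a_i\ge\delta r/(4\Delta)$, that have the following property. If a bag $I$ satisfies $|I\cap S_i|\ge a_i$ for all $i$, then
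\[
e(I,S_j\setminus I)\ge(1+\delta)r\qquad\text{for every $j$ with }|I\cap S_j|<b_j.
\]
\end{definition}

The numbers $|I_t\cap S_i|$ are the counters, and $e(I_t,S_j\setminus I_t)$ is the rate at which the $j$th one increases. The main combinatorial result is the following.

\begin{lemma}\label{lem:main}
Under the assumptions of this subsection, $G$ has a barrier.
\end{lemma}

We prove it after describing two ways in which barriers arise. The first uses a single counter.

\begin{lemma}\label{lem:one}
If there is no barrier, then every bag $U$ has a subset $A$ with $|A|=\lfloor|U|/2\rfloor$ and $e(A,U\setminus A)\le3r$.
\end{lemma}

\begin{proof}
Suppose that $U$ has no such subset. Put $S_1=U$, $a_1=\lfloor|U|/2\rfloor$ and $b_1=a_1+\lfloor r/\Delta\rfloor$. Each side of a cut with more than $3r$ edges has more than $3r/\Delta$ nodes, so $a_1\ge1$ and $b_1\le|U|$. If $a_1\le|I\cap U|<b_1$, then $I\cap U$ becomes a bag of size $a_1$ after fewer than $r/\Delta$ nodes are removed. Hence $e(I\cap U,U\setminus I)\ge2r$, and we have a barrier.
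\end{proof}

The second uses many counters that share a bag $K$ of hubs. If the hubs are mostly infected, they reinfect the other nodes. If they are mostly healthy, the nodes that remain infected in all the counters together reinfect the hubs.

\begin{lemma}\label{lem:many}
Suppose that, for some $D>0$, the degrees in a bag $B$ lie in $[e^{-\ell}D,D]$ and the degrees in a bag $K$ are at least $k^2D$. If there is no barrier, then every set $F$ of edges between $B$ and $K$ that is well linked in $K$ satisfies
\[
|F|<\Lambda:=(1+10\delta)\,\frac{r\ell}{\ln k}.
\]
\end{lemma}

\begin{proof}
Suppose that $|F|\ge\Lambda$, and call $F(\{u\})$ the \emph{weight} of $u\in B$. The degree bounds and \eqref{eq:sizes} give
\begin{equation}\label{eq:BK}
|B|\le\frac{2me^\ell}D,\qquad |K|\le\frac{2m}{k^2D}\le\frac{\delta r}{8D}.
\end{equation}
Discard the nodes of $B$ of weight less than $De^{-\ell}/k^2$. Their total weight is at most $2m/k^2\le r$. Sort the others by weight and divide the list into consecutive groups, closing a group as soon as its total weight reaches $(1+2\delta)r$. Discard the last group if it is incomplete. Since $\Delta\le\delta r$, each group weighs at most $(1+3\delta)r$, so the number of groups is at least
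\[
\frac{\Lambda-3r}{(1+3\delta)r}\ge(1+6\delta)\frac\ell{\ln k}.
\]
The \emph{spread} of a group is the ratio of its largest to its smallest weight. The product of all spreads is at most $e^\ell k^2$. Therefore, the number of groups of spread greater than $k^{1-2\delta}$ is at most
\[
\frac{\ell+2\ln k}{(1-2\delta)\ln k}\le(1+3\delta)\frac\ell{\ln k}.
\]
We can thus select $q=\lceil\delta\ell/\ln k\rceil\le k$ groups $B_1,\dots,B_q$ of spread at most $k^{1-2\delta}$.

Let $w_i\le\min\{D,\Delta\}$ be the largest weight in $B_i$, and let $y_i=\delta r/w_i\ge16$. Define
\[
S_i=B_i\cup K,\qquad b_i=\lfloor y_i\rfloor,\qquad a_i=\lceil b_i/2\rceil.
\]
Then $b_i\le r/w_i\le|B_i|$ and $b_i-a_i\ge y_i/4\ge\delta r/(4\Delta)$. Also $a_i\ge3y_i/8$, while $|K|\le y_i/8$ by \eqref{eq:BK}.

Let $I$ satisfy $|I\cap S_i|\ge a_i$ for all $i$. Then $|I\cap B_i|\ge y_i/4$ for all $i$, and so
\begin{equation}\label{eq:support}
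F(B\cap I)\ge\sum_{i=1}^q\frac{y_i}4\cdot\frac{w_i}{k^{1-2\delta}}\ge\frac{\delta^2k^\delta}{4\ln k}\,r\ge2r.
\end{equation}
If, in addition, $|I\cap S_j|<b_j$, then
\begin{equation}\label{eq:exposed}
F(B_j\setminus I)\ge(1+2\delta)r-b_jw_j\ge(1+\delta)r.
\end{equation}
Put $A=K\cap I$ and $H=K\setminus I$. We have
\[
e(I,S_j\setminus I)\ge e(A,H)+e(A,B_j\setminus I)+e(B\cap I,H).
\]
The second term is at least $F(B_j\setminus I)-F(H)$, and the third is at least $F(B\cap I)-F(A)$. Since $F$ is well linked, the first term is at least one of $F(H)$ and $F(A)$. Consequently, $e(I,S_j\setminus I)\ge\min\{F(B_j\setminus I),F(B\cap I)\}$. By \eqref{eq:support} and \eqref{eq:exposed}, we have constructed a barrier.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Suppose that there is no barrier. We will remove the nodes in increasing ranges of degrees and obtain a crusade of width less than $W$. Fractional crusades are taken with $\theta=\delta^3$, which is at least $\Delta/m$ by \eqref{eq:sizes}.

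\emph{Bands.} Tile the real line by intervals of length $\ell$, and call the last $2\ln k$ units of each interval its gap. Averaging over translations, we can choose the tiling so that the nodes $v$ with $\ln d_v$ in a gap have volume at most $4m\ln k/\ell\le\delta m$. Let $V_0$ consist of these nodes and of the nodes of degree less than $\delta m/n$. Then $\vol(V_0)\le2\delta m$.

For the other nodes, $\ln d_v$ lies in a range of length at most $\ln(n\Delta/(\delta m))\le k+\ln(2/\delta)$. The tiling divides them into \emph{bands} $V_1,\dots,V_M$, with $M\le(1+\delta)k/\ell$. For each $j$ there is a number $D_j$ such that the degrees in $V_j$ lie in $[e^{-\ell}D_j,D_j]$ and those in later bands are at least $k^2D_j$.

Let $\eta=\delta\theta/16$. Call a band \emph{heavy} if its volume exceeds $\eta m$, and \emph{light} otherwise. Put $\lambda_j=10r\ell$ if $V_j$ is heavy and $\lambda_j=\Lambda/2$ if it is light. We claim that
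\begin{equation}\label{eq:claim}
\hW(U)\le\delta\vol(U)+\sum_{i=j}^M\lambda_i\qquad\text{for all }U\subseteq V_j\cup\dots\cup V_M.
\end{equation}
We use downward induction on $j$, starting from the trivial case $j=M+1$, and for fixed $j$ we use induction on $|U|$.

\emph{Heavy bands.} Bisect $U$ by Lemma~\ref{lem:one}, keep the half with the larger value of $\hW$, and repeat, for $\lceil3\ell\rceil$ steps in total. Let $U^*$ be the resulting bag. We have $|U^*|\le8^{-\ell}|U|+1$ and $|U|\le2me^\ell/D_j$, so
\[
\vol(U^*\cap V_j)\le2m(e/8)^\ell+\Delta\le r.
\]
Lemma~\ref{lem:frac}(i) and (iii) give $\hW(U)\le3r\lceil3\ell\rceil+r+\hW(U^*\setminus V_j)\le\lambda_j+\hW(U^*\setminus V_j)$. The claim for $j+1$ now gives \eqref{eq:claim}.

\emph{Light bands.} If $U$ is an atom, then $\hW(U)=0$. If $U$ is not a $\delta$-expander, split it along a violating cut, and apply Lemma~\ref{lem:frac}(i) and the induction on $|U|$. The two sides contribute at most $\delta$ times the larger volume plus $\sum_{i\ge j}\lambda_i$, and the cut contributes at most $\delta$ times the smaller volume, so \eqref{eq:claim} holds.

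In the remaining case, $U$ is a $\delta$-expander with $\vol(U)>\theta m$. The bag $B=U\cap V_j$ has volume at most $\eta m\le\delta\vol(U)/16$. Lemma~\ref{lem:link} provides a well-linked set $F$ and a bag $P\supseteq B$ with $e(P,U\setminus P)=|F|$. The bag $P$ is an atom, because $3\eta/\delta\le\theta$, and $|F|<\Lambda$ by Lemma~\ref{lem:many}. By Lemma~\ref{lem:frac}(ii), $\hW(U)\le\lambda_j+\hW(U\setminus P)$. The claim for $j+1$ again gives \eqref{eq:claim}.

\emph{Conclusion.} There are at most $2/\eta$ heavy bands. By \eqref{eq:sizes}, their terms $\lambda_j$ sum to at most $40m\,k^{-\delta}(\ln k)/\eta\le\delta m$. The light bands contribute at most $M\Lambda/2\le(1+12\delta)rk/(2\ln k)$. Applying \eqref{eq:claim} to $V\setminus V_0$, and then Lemma~\ref{lem:frac}(iii) and (iv), we obtain
\[
W\le(1+12\delta)\frac{rk}{2\ln k}+9\delta m\le\Big(1-\frac\eps2+12\delta+\frac{9\delta}\eps\Big)W<W,
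\]
where the second inequality uses \eqref{eq:standing}. This is a contradiction.
\end{proof}

\section{Exponential Lower Bounds}\label{sec:lower}

We begin with the case where all nodes are infected, in which the process has to cross the barrier found above.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1/2)$ there is a constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$, $m\ge\Delta\ln^2\kappa$, $W\ge\eps m$, and
\[
r\le(2-\eps)\,W\,\frac{\ln\ln\kappa}{\ln\kappa},
\]
then, starting from $I_0=V$, every policy satisfies
\[
\E[\tau]\ge\frac1m\exp\Big(\frac m{\Delta\ln\kappa}\Big).
\]
\end{theorem}

\begin{proof}
A policy remains feasible when the budget is increased, so we may assume \eqref{eq:standing}. Lemma~\ref{lem:main} provides a barrier. Put $y=m/(k\Delta)\ge k$. By \eqref{eq:sizes}, for large $k$,
\[
(1+\delta)^{\delta r/(4\Delta)}\ge\exp\Big(\frac{\delta^2r}{8\Delta}\Big)\ge\exp\Big(\frac{\delta^2\eps\ln k}8\,y\Big)\ge e^{2y}.
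\]
Lemma~\ref{lem:cross} in the Appendix gives $\E[\tau]\ge(e^{2y}/k-1)/(\delta r)\ge e^y/m$.
\end{proof}

A general initial set may have a large volume but few nodes. The next proof shows that, while the planner reduces this volume, the number of infected nodes grows enough to sustain the epidemic.

\begin{theorem}\label{thm:res}
For every $\eps\in(0,1/2)$ there is a constant $\alpha>0$ such that, if $\gamma(I_0)\ge\eps m$ and $r\le\alpha\gamma(I_0)/\sqrt\kappa$, then every policy satisfies
\[
\PP(\tau\le t)\le(1+2rt)\,e^{-\alpha m/\Delta}\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{proof}
Take $h$ and $U$ from Lemma~\ref{lem:seed}, and let $\alpha=h^3/12$. Put $s=hm$, $\sigma=\sqrt{n\Delta/s}$ and $b=n/\sigma$. Then $1\le\sigma\le\sqrt{2\kappa/h}$, and since $\gamma(I_0)\le m$ we have $r\le hs/(8\sigma)$. Define
\[
f(I)=|I\cap U|+\frac bs\max\{\vol(I\cap U)-s,0\},\qquad \Phi(I)=\exp\Big(\frac{b-f(I)}{2\sigma}\Big).
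\]
We have $f(I_0)\ge b$. An infection in $U$ raises $f$ by at least $1$, and a cure lowers it by at most $1+b\Delta/s=1+\sigma\le2\sigma$. So when $f(I)\ge b$, the drift of $\Phi$ is at most $(e-1)r\le2r$.

Suppose next that $b/2\le f(I)<b$. Then $\vol(I\cap U)<2s\le\vol(U)/2$, so infections in $U$ occur at a rate $\nu\ge h\vol(I\cap U)$. Let $z$ be the largest decrease of $f$ that a cure can cause. There are two cases.
\begin{enumerate}[(i)]
\item If $\vol(I\cap U)>s$, then $\nu\ge hs\ge8r\sigma$ and $z\le2\sigma$.
\item If $\vol(I\cap U)\le s$, then $z\le1$ and $|I\cap U|\ge b/2$. The degrees in $U$ are at least $s/n$, so $\nu\ge hs/(2\sigma)\ge4r$.
\end{enumerate}
In both cases $\nu\ge4rz$. Using $e^x-1\le2x$ and $1-e^{-x}\ge x/2$ on $[0,1]$, we see that the drift of $\Phi$ is at most $\Phi(I)\,(2rz-\nu/2)/(2\sigma)\le0$.

Let $T\le\tau$ be the first time at which $f(I_t)<b/2$. At that time, $\Phi\ge e^{b/(4\sigma)}=e^{hm/(4\Delta)}\ge e^{\alpha m/\Delta}$. The result follows from \eqref{eq:dynkin}, applied to $\min\{T,t\}$.
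\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

Our policies end with a clean-up routine, which is a variant of the excursions in \cite{DOT14}. Let $A$ be the infected bag when the routine begins. It treats $V\setminus A$ if that bag contains an infected node, and treats $A$ otherwise. It stops at extinction, or as soon as $|I_t\setminus A|>r/(4\Delta)$.

\begin{lemma}\label{lem:clean}
If $\vol(A)\le r/4$ and $r\ge16\Delta\log_2n$, then the clean-up has mean duration at most $2n/r$ and ends in extinction with probability at least $3/4$.
\end{lemma}

\begin{proof}
Until the routine stops, $\cut(I_t)\le\vol(I_t)\le r/2$. Hence $|I_t|$ has drift at most $-r/2$, which bounds the duration. The function $2^{|I_t\setminus A|}$ has drift at most $r/2$ when $I_t\subseteq A$, and at most $0$ otherwise. By \eqref{eq:dynkin}, the probability of failure is at most $(1+n)2^{-r/(4\Delta)}\le(1+n)/n^4\le1/4$.
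\end{proof}

\subsection{Treating the hubs last}

The \emph{label} of an edge is the smaller of the degrees of its endpoints. Let $\mu(R)$ be the maximum, over $D>0$, of the number of edges with label in $[D,RD)$.

\begin{theorem}\label{thm:policy}
Let $0<\delta\le1/4$. Suppose that
\[
r\ge16\Delta\log_2n,\qquad R\ge\max\Big\{2,\frac{64m}{\delta^2r}\Big\},\qquad \mu(R)\le(1-2\delta)r.
\]
Then there is a policy with $\E[\tau]\le3n/(\delta r)$ from every initial bag.
\end{theorem}

\begin{proof}
Let $g=\lfloor\log_2R\rfloor$. Let $U_j=\{v:2^j\le d_v<2^{j+1}\}$ and $Q_j=U_{j-g+1}\cup\dots\cup U_j$.

An \emph{attempt} runs phases $j=0,1,\dots,\lfloor\log_2\Delta\rfloor$ and then the clean-up. Phase $j$ treats $Q_j$ until all of its nodes are healthy. During this phase, the bags $U_i$ with $i\le j-g$ are called \emph{abandoned}, and $Z$ denotes the volume of their infected nodes. A bag is healthy at the moment when it is abandoned, so $Z$ starts at $0$ and changes only through infections. If $Z$ exceeds $\delta r$ during a phase, or if the clean-up fails, we start a new attempt.

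Consider phase $j$. Infected abandoned nodes cause infections at a total rate of at most $Z\le\delta r$. Any other edge along which a node of $Q_j$ can be infected has its label in $[2^{j-g+1},2^{j+1})$. So $Q_j$ receives infections at rate at most $\delta r+\mu(R)\le(1-\delta)r$. When the phase begins, only the nodes of $U_j$ can be infected in $Q_j$. The mean duration of the phase is therefore at most $|U_j|/(\delta r)$.

Similarly, an edge from an abandoned bag $U_i$ to a node that is not abandoned has its label in $[2^i,2^{i+1})$. So $U_i$ receives infections at rate at most $r$, and the drift of $Z$ in phase $j$ is at most $\sum_{i\le j-g}2^{i+1}r\le2^{j-g+2}r$. By \eqref{eq:dynkin}, the value of $Z$ when the phases are completed or interrupted has mean at most
\[
\sum_j\frac{|U_j|}{\delta r}\,2^{j-g+2}r\le\frac{8m}{\delta2^g}\le\frac{16m}{\delta R}\le\frac{\delta r}4.
\]
Thus the phases are completed with probability at least $3/4$. In that event every infected node is abandoned, so the infected volume is at most $\delta r\le r/4$ and Lemma~\ref{lem:clean} applies.

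From any starting bag, an attempt therefore succeeds with probability at least $1/2$ and has mean duration at most $n/(\delta r)+2n/r\le3n/(2\delta r)$. Summing over the attempts proves the theorem.
\end{proof}

\subsection{Extremal graphs}

We use a theorem of Bollob\'as \cite{Bol}. For every $\delta>0$, every sufficiently large $d$, and every sufficiently large even $N$, there is a $d$-regular graph $X$ on $N$ nodes in which
\begin{equation}\label{eq:bol}
\cut(A)\ge(1-\delta)\,d\,|A|/2\qquad\text{whenever }|A|\le N/2.
\end{equation}
Merging nodes of $X$ spreads out the degrees without creating any new cuts. This gives graphs that match Theorem~\ref{thm:lower} with $\kappa=\Delta$.

\begin{theorem}\label{thm:tight}
For every $\eps\in(0,1/2)$ and every sufficiently large $\Delta$, there are arbitrarily large connected graphs with degrees at most $\Delta$ and $W\ge(\frac12-\eps)m$ on which the budget
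\[
r=(2+\eps)\,W\,\frac{\ln\ln\Delta}{\ln\Delta}
\]
suffices to achieve $\E[\tau]\le1$ from every initial bag.
\end{theorem}

\begin{proof}
Let $\delta=\eps/20$, and fix $d\ge3$ for which \eqref{eq:bol} is available. Put
\[
k=\ln\Delta,\qquad R=\lceil k\rceil,\qquad L=\Big\lfloor\frac{\ln(\Delta/d)}{\ln R}\Big\rfloor.
\]
For large $\Delta$, we have $L\ge(1-\delta)k/\ln k$. Let $N$ be a large multiple of $2R^L$, and take $X$ as in \eqref{eq:bol}. Below, the constants in $O(\cdot)$ may depend on $\Delta$ and $d$, but not on $N$.

\emph{Construction.} List the nodes of $X$ in any order, and charge each edge to its earlier endpoint. Divide the list into consecutive classes $C_1,\dots,C_L$, of sizes divisible by $R^L$, so that each class is charged $dN/(2L)+O(1)$ edges. Each class then has at least $N/(2L)-O(1)$ nodes. Independently for each $j$, partition $C_j$ uniformly at random into groups of size $R^j$, and merge each group into one node. In the resulting multigraph, these nodes have degree $dR^j\le\Delta$, and the edges with label $dR^j$ are exactly those charged to $C_j$.

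Two given nodes are merged with probability $O(1/N)$, and two given disjoint pairs are both merged with probability $O(1/N^2)$. The graph $X$ has $O(N)$ edges, $O(N)$ pairs of adjacent edges, and $O(N^2)$ pairs of disjoint edges. So the expected number of loops and of pairs of parallel edges is $O(1)$. Fix an outcome in which this number is $O(1)$, delete the loops, and keep one edge from each parallel family. The result $G$ is simple and connected. It has $m=dN/2-O(1)\ge N$ edges and $n\le N/R$ nodes.

\emph{CutWidth.} Every crusade from $V$ contains a bag that represents between $N/2-R^L$ and $N/2$ nodes of $X$. By \eqref{eq:bol}, for large $N$,
\[
W\ge(1-\delta)m/2-O(1)\ge(\tfrac12-\delta)m.
\]

\emph{Budget.} An interval $[D,RD)$ contains at most one of the values $dR^j$, and the deletions changed only $O(1)$ labels. For large $N$, it follows that
\[
\mu(R)\le\frac mL+O(1)\le(1+2\delta)\,m\,\frac{\ln k}k,\qquad\text{while}\qquad r\ge(1+10\delta)(1-2\delta)\,m\,\frac{\ln k}k.
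\]
Since $\delta\le1/40$, we get $\mu(R)\le(1-2\delta)r$ and $r\ge m\ln k/k$. The latter gives $64m/(\delta^2r)\le k\le R$ for large $\Delta$, and $r\ge16\Delta\log_2n$ for large $N$. Theorem~\ref{thm:policy} now gives $\E[\tau]\le3n/(\delta r)\le3/(\delta\ln k)\le1$.
\end{proof}

The next example matches Theorem~\ref{thm:res} with $\kappa=\Delta$. Only the hubs are infected at first, and they can be cured before the infection spreads far.

\begin{theorem}\label{thm:restight}
For every sufficiently large integer $\Delta$, there are arbitrarily large connected graphs with degrees at most $\Delta$, and bags $I_0$ with $\gamma(I_0)\ge m/6$, for which the budget $r=100\gamma(I_0)/\sqrt\Delta$ suffices to achieve $\PP(\tau\le2\sqrt\Delta)>1/2$.
\end{theorem}

\begin{proof}
Take $X$ as in \eqref{eq:bol}, with $d=\Delta$ and $\delta=1/3$. Subdivide every edge once, and let $I_0$ consist of the $N$ original nodes. Then $m=N\Delta\ge n$. Every crusade from $I_0$ has a bag $\omega_i$, $i\ge1$, that contains exactly $N/2$ original nodes. Each edge of $X$ that crosses this bisection contributes an edge to $\cut(\omega_i)$. Hence $\gamma(I_0)\ge m/6$ and $r\ge16m/\sqrt\Delta$.

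Treat $I_0$ until it is healthy, giving up if the volume $Z$ of the infected subdivision nodes exceeds $r/4$. During this stage, $I_0$ receives infections at rate at most $Z\le r/4$, so the stage has mean duration at most $2N/r$. The drift of $Z$ is at most $2m$, so its final value has mean at most $4m^2/(\Delta r)\le r/64$. We therefore give up with probability at most $1/16$. Otherwise we run the clean-up, which for large $N$ fails with probability at most $1/4$, by Lemma~\ref{lem:clean}. The total duration has mean at most $4m/r\le\sqrt\Delta/4$, so it exceeds $2\sqrt\Delta$ with probability at most $1/8$. The three probabilities sum to less than $1/2$.
\end{proof}

Theorem~\ref{thm:restight} concerns the median of $\tau$. It does not bound the mean, since a failed attempt may be followed by a very long epidemic.

Finally, Theorems~\ref{thm:lower} and~\ref{thm:policy} agree, up to a constant factor, on a whole class of heavy-tailed graphs.

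\begin{corollary}\label{cor:power}
Fix $c_1>0$ and $c_2\ge1$. Let $\Delta$ be sufficiently large, and let $n\ge\Delta\ln^2n$. Suppose that $W\ge c_1n\ln\Delta$ and that, for every $D>0$, at most $c_2n/D$ nodes have degree at least $D$. Let $I_0=V$.
\begin{enumerate}[(i)]
\item If $r\le c_1n\ln\ln\Delta$, then every policy has $\E[\tau]\ge e^{c_1n/\Delta}/m$.
\item If $r\ge6c_2n\ln\ln\Delta$, then some policy has $\E[\tau]\le12n/r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Summing the tail bound over the integers $D\le\Delta$ gives $m\le c_2n\ln\Delta$, so $W\ge(c_1/c_2)m$. Also $m\ge W\ge n\ge\Delta\ln^2\Delta$. Part (i) now follows from Theorem~\ref{thm:lower} with $\kappa=\Delta$.

The nodes with degrees in $[D,2D)$ have volume at most $2c_2n$, so $\mu(R)\le2c_2n\lceil\log_2R\rceil$. For large $\Delta$, the hypotheses of Theorem~\ref{thm:policy} then hold with $R=\ln\Delta$ and $\delta=1/4$, which proves (ii).
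\end{proof}

Graphs of this kind, with $c_1$ and $c_2$ independent of $\Delta$, arise from the construction in Theorem~\ref{thm:tight} by using classes of equal size and groups of size $2^j$, for $1\le j\le\log_2(\Delta/d)$.

\appendix
\section*{Appendix}

We adapt the usual exponential supermartingale for a biased random walk to several counters. The notation is that of Section~\ref{sec:barrier}.

\begin{lemma}\label{lem:cross}
If $G$ has a barrier with $q$ counters and $I_0=V$, then every policy satisfies
\[
\E[\tau]\ge\frac1{\delta r}\left(\frac{(1+\delta)^{\delta r/(4\Delta)}}q-1\right).
\]
\end{lemma}

\begin{proof}
Let $\Phi_i(I)=(1+\delta)^{b_i-|I\cap S_i|}$ and $\Phi=\sum_i\Phi_i$. Since $b_i\le|S_i|$, we have $\Phi(V)\le q$. Let $T$ be the first time at which $|I_t\cap S_i|<a_i$ for some $i$. Since $a_i\ge1$, we have $T\le\tau$, and we may assume that $\E[T]<\infty$.

Cures contribute at most $\delta r\,\Phi_i$ to the drift of $\Phi_i$, and infections contribute
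\[
-\frac\delta{1+\delta}\,e(I_t,S_i\setminus I_t)\,\Phi_i.
\]
Let $t<T$. If $|I_t\cap S_i|<b_i$, the barrier property makes the drift of $\Phi_i$ nonpositive. Otherwise $\Phi_i\le1$, and its drift is at most $\delta r$. By \eqref{eq:dynkin},
\[
(1+\delta)^{\delta r/(4\Delta)}\le\E[\Phi(I_T)]\le q+q\,\delta r\,\E[T],
\]
which is the stated bound.
\end{proof}

\end{document}
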